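# A short convergence proof for the Halpern extragradient method for infinitely many equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahed, Vaezi and Piri proved that a Halpern-regularized extragradient method converges strongly to a common solution of a sequence of equilibrium problems. The setting is a uniformly convex and uniformly smooth Banach space. The bifunctions are pseudo-monotone, of $\phi$-Lipschitz type with common constants, and convex and lower semicontinuous in the second variable. They are assumed to have a common solution and to satisfy a joint weak closedness condition. We give a short proof of this theorem for the same step sizes and weights. It needs no preliminary bound on the iterates, no lemma on non-monotone real sequences and no variational characterization of the generalized projection. Their upper semicontinuity hypothesis is not used. The same estimates also give their weak convergence theorem.

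**Keywords:** Equilibrium problem, Extragradient method, Halpern iteration, Generalized projection.

**2020 Mathematics subject classification:** 47J25, 47H05, 90C33.

## 1. Preliminaries

Throughout, $E$ is a real Banach space that is uniformly convex and uniformly smooth, and $K\subset E$ is nonempty, closed and convex. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The following facts are standard (see [18]). The space $E$ is reflexive. Its normalized duality mapping $J:E\to E^*$ is a single-valued bijection, uniformly norm-to-norm continuous on bounded sets. The Gâteaux derivative of $\|\cdot\|^2$ is $2J$.

As in [1, 9], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Then $\phi(x,x)=0$ and
$$\phi(x,y)\ge(\|x\|-\|y\|)^2 . \tag{1.1}$$
The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous. The function $\phi(x,\cdot)$ is uniformly continuous on bounded sets. We use two further facts about the space.

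**Proposition 1.1** ([9]). *If $\phi(v^n,w^n)\to0$ and one of the sequences $\{v^n\}$, $\{w^n\}$ is bounded, then $\|v^n-w^n\|\to0$. In particular, $\phi(v,w)=0$ only if $v=w$.*

**Proposition 1.2** ([1, 9]). *If $C\subset E$ is nonempty, closed and convex and $u\in E$, then $\phi(\cdot,u)$ has exactly one minimizer on $C$.*

This minimizer, denoted by $P_Cu$, is the generalized projection of $u$ onto $C$.

Given bifunctions $f_n:E\times E\to\mathbb R$, $n\ge0$, we look for a point of
$$S=\{p\in K:\ f_n(p,y)\ge0\ \text{ for all } y\in K \text{ and all } n\}.$$
We keep the labels of [7] for the hypotheses, which are imposed for every $n$.

- $A_1$: for $x,y\in E$, $f_n(x,y)\ge0$ implies $f_n(y,x)\le0$.
- $A_2$: there are $c_1,c_2>0$, independent of $n$, such that for $x,y,z\in E$,
$$f_n(x,y)+f_n(y,z)-f_n(x,z)\ge-c_1\phi(y,x)-c_2\phi(z,y).$$
- $A_4$: for $x\in E$, the function $f_n(x,\cdot)$ is convex and lower semicontinuous on $K$.

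Hypothesis $A_3$ of [7], the upper semicontinuity of $f_n(\cdot,y)$, will not be needed.

The extragradient method is due to Korpelevich [13]. Versions for equilibrium problems appear in [6, 15], for Banach spaces in [8] and for Hadamard spaces in [10]. Jahed, Vaezi and Piri [7] treated a sequence of bifunctions. They obtained weak convergence in their Theorem 2.4 and, using Halpern's regularization [5], strong convergence in their Theorem 3.6.

The closest general results on Halpern's iteration that we know are those of Aoyama, Kimura and Kohsaka [2, Theorem 4.1] in Banach spaces and of Khatibzadeh and Mohebbi [11, Theorem 2.3] in Hadamard spaces. The proofs in [2, 7, 11] follow one plan. They bound the iterates by induction, invoke a lemma on non-monotone real sequences (that of Maingé [14] or of Saejung and Yotkaew [17]), and estimate an upper limit along the indices that the lemma supplies.

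Our proof of [7, Theorem 3.6] is simpler in three respects.

a) We show that, for each $\varepsilon>0$, a linear recursion holds at all but finitely many steps. An index at which it fails carries its own bound on the iterate. This removes the induction, the sequence lemma and the estimate of the upper limit.

b) The Halpern step is handled by one exact identity, and only the minimality of $P_Su$ is used. The inequality of Kohsaka and Takahashi [12] and the variational characterization of $P_S$, both needed in [2, 7], drop out.

c) One inequality for the extragradient step gives both the descent estimate and the optimality of weak cluster points. It needs no subdifferentials or normal cones.

Several ingredients are known. Lemma 2.2 is the three-point inequality of Chen and Teboulle [4], and Lemma 2.3 is the usual extragradient estimate [7, 15] with the test point left free. Identity (3.2) is the bias–variance identity for Bregman distances (compare [3]). Comparing distances to the anchor is familiar from geodesic spaces [11, 16]. Examining the steps where descent fails is Maingé's idea [14], and our last step is the product estimate behind Xu's lemma [19]. Our contribution is the argument in (a), which combines with (3.2) to make the usual machinery unnecessary. Everything we use from this list is proved below.

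Section 2 analyzes the extragradient step and derives weak convergence. Section 3 proves strong convergence.

## 2. Weak convergence of the extragradient method

From now on we assume $A_1$, $A_2$, $A_4$ and $S\neq\varnothing$. We also assume the following condition, which is [7, (2.1)] restricted to sequences in $K$ and is attributed there to [10]:
$$\begin{cases}\text{if } k_1<k_2<\cdots,\quad w^j\in K,\quad w^j\rightharpoonup w,\quad\text{and}\\ \limsup_{j}f_{k_j}(w^j,y)\ge0\ \text{ for all } y\in K,\quad\text{then } w\in S.\end{cases} \tag{2.1}$$
The step sizes satisfy
$$0<a\le\lambda_n\le b<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},$$
so that $\gamma:=1-2b\max\{c_1,c_2\}$ is positive.

**Algorithm 2.1.**

**Initialize:** Choose $x^0\in E$ and put $n=0$.

**Step 1:** Compute
$$y^n=\operatorname*{argmin}_{y\in K}\{2\lambda_nf_n(x^n,y)+\phi(y,x^n)\}. \tag{2.2}$$

**Step 2:** Compute
$$z^n=\operatorname*{argmin}_{y\in K}\{2\lambda_nf_n(y^n,y)+\phi(y,x^n)\}. \tag{2.3}$$

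**Step 3:** Put $x^{n+1}=z^n$, increase $n$ by one and return to Step 1.

These are the subproblems of [7], with each objective multiplied by $2\lambda_n$ and shifted by the constant $\|x^n\|^2$. The first lemma shows that they are uniquely solvable.

**Lemma 2.2.** *Let $g:K\to\mathbb R$ be convex and lower semicontinuous, and let $x\in E$. Then $g+\phi(\cdot,x)$ has a unique minimizer $v$ on $K$, and*
$$g(v)+\phi(v,x)+\phi(y,v)\le g(y)+\phi(y,x)\qquad(y\in K). \tag{2.4}$$

*Proof.* Since $g$ has a continuous affine minorant, $g+\phi(\cdot,x)$ is coercive by (1.1). It is also weakly lower semicontinuous, so by reflexivity it has a minimizer $v\in K$.

The function $h=g+\phi(\cdot,x)-\phi(\cdot,v)$ is convex, being $g$ plus an affine function, and $v$ minimizes $h+\phi(\cdot,v)$. For $y\in K$, $0<t<1$ and $v_t=v+t(y-v)$, it follows that
$$h(v)\le h(v_t)+\phi(v_t,v)\le h(v)+t\big(h(y)-h(v)\big)+\phi(v_t,v).$$
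Here $\phi(v_t,v)=\|v_t\|^2-\|v\|^2-2t\langle y-v,Jv\rangle=o(t)$. Dividing by $t$ and letting $t\downarrow0$ gives $h(v)\le h(y)$, which is (2.4). If $y$ is also a minimizer, then (2.4) forces $\phi(y,v)=0$, so $y=v$. □

In the next two lemmas the points $x^n\in E$ are arbitrary, $y^n$ and $z^n$ are given by (2.2) and (2.3), and
$$d_n=\gamma\big(\phi(y^n,x^n)+\phi(z^n,y^n)\big).$$

**Lemma 2.3.** *For every $y\in K$,*
$$\phi(y,z^n)+d_n\le\phi(y,x^n)+2\lambda_nf_n(y^n,y). \tag{2.5}$$
*In particular,*
$$\phi(p,z^n)+d_n\le\phi(p,x^n)\qquad(p\in S). \tag{2.6}$$

*Proof.* Apply (2.4) to (2.2) with test point $z^n$, and to (2.3) with test point $y$:
$$\begin{aligned}
2\lambda_nf_n(x^n,y^n)+\phi(y^n,x^n)+\phi(z^n,y^n)&\le2\lambda_nf_n(x^n,z^n)+\phi(z^n,x^n),\\
2\lambda_nf_n(y^n,z^n)+\phi(z^n,x^n)+\phi(y,z^n)&\le2\lambda_nf_n(y^n,y)+\phi(y,x^n).
\end{aligned}$$
When these are added, $\phi(z^n,x^n)$ cancels. By $A_2$,
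$$2\lambda_n\big(f_n(x^n,y^n)+f_n(y^n,z^n)-f_n(x^n,z^n)\big)\ge-(1-\gamma)\big(\phi(y^n,x^n)+\phi(z^n,y^n)\big),$$
and (2.5) follows. For $p\in S$, $A_1$ gives $f_n(y^n,p)\le0$, which yields (2.6). □

**Lemma 2.4.** *Let $N$ be an infinite set of indices along which $\{z^n\}$ is bounded and $d_n\to0$. Then every weak cluster point of $\{z^n\}_{n\in N}$ lies in $S$.*

*Proof.* All limits are taken along $N$. Proposition 1.1 gives $\|z^n-y^n\|\to0$, so $\{y^n\}_{n\in N}$ is bounded, and then it gives $\|y^n-x^n\|\to0$. Fix $y\in K$. By (2.5) and the uniform continuity of $\phi(y,\cdot)$ on bounded sets,
$$2\lambda_nf_n(y^n,y)\ge\phi(y,z^n)-\phi(y,x^n)\to0 .$$
Since $\lambda_n\ge a>0$, we get $\liminf f_n(y^n,y)\ge0$. The sequences $\{y^n\}_{n\in N}$ and $\{z^n\}_{n\in N}$ have the same weak cluster points, so (2.1) finishes the proof. □

For weak convergence of the whole sequence, [7] imposes one more condition:
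$$v^j,w^j\in K,\ \ v^j\rightharpoonup v,\ \ w^j\rightharpoonup w,\ \ v\ne w\ \Longrightarrow\ \liminf_j|\langle v-w,Jv^j-Jw^j\rangle|>0. \tag{2.7}$$

**Theorem 2.5** ([7, Theorem 2.4]). *Assume $A_1$, $A_2$, $A_4$, (2.1) and $S\ne\varnothing$. Then the sequence $\{x^n\}$ of Algorithm 2.1 is bounded and all its weak cluster points lie in $S$. If (2.7) also holds, then $\{x^n\}$ converges weakly to a point of $S$.*

*Proof.* Here $z^n=x^{n+1}$. By (2.6), $\{\phi(p,x^n)\}$ is nonincreasing for each $p\in S$, and $d_n\to0$. Thus $\{x^n\}$ is bounded, and Lemma 2.4 puts its weak cluster points in $S$.

If $p$ and $q$ are two of them, then
$$2\langle p-q,Jx^n\rangle=\phi(q,x^n)-\phi(p,x^n)+\|p\|^2-\|q\|^2$$
converges. Applying (2.7) to subsequences with weak limits $p$ and $q$ gives $p=q$. □

In [7], condition (2.1) is a standing assumption of the section and is used in the proof of Theorem 2.4, although that statement does not repeat it. It cannot be omitted. For $E=K=\mathbb R$, $f_0(x,y)=x(y-x)$ and $f_n=0$ for $n\ge1$, we have $S=\{0\}$, while $x^n=(1-\lambda_0+\lambda_0^2)x^0$ for all $n\ge1$.

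## 3. Halpern regularization of the extragradient method

The hypotheses and step sizes are those fixed at the start of Section 2. Condition (2.7) is not assumed.

**Algorithm 3.1.**

**Initialize:** Choose $u,x^0\in E$ and weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Put $n=0$.

**Step 1:** Compute $y^n$ from (2.2).

**Step 2:** Compute $z^n$ from (2.3).

**Step 3:** Put
$$x^{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Jz^n\big). \tag{3.1}$$

**Step 4:** Increase $n$ by one and return to Step 1.

The iterates exist by Lemma 2.2. The following fact, used without proof in [7], shows that $P_Su$ is defined.

**Lemma 3.2.** *The set $S$ is closed and convex.*

*Proof.* The set $M=\{p\in K: f_n(y,p)\le0\text{ for all }y\in K\text{ and all }n\}$ is closed and convex by $A_4$, and it contains $S$ by $A_1$. Conversely, let $p\in M$, fix $n$, and use Lemma 2.3 with $p$ in place of $x^n$. Taking $y=p$ in (2.5) gives $\phi(p,z^n)+d_n\le0$, so $y^n=z^n=p$. Then (2.5) reads $f_n(p,y)\ge0$ for all $y\in K$. Hence $M=S$. □

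**Theorem 3.3** ([7, Theorem 3.6], without $A_3$). *Assume $A_1$, $A_2$, $A_4$, (2.1) and $S\ne\varnothing$. Then the sequence $\{x^n\}$ of Algorithm 3.1 converges strongly to $P_Su$.*

*Proof.* Put $p=P_Su$ and $s_n=\phi(p,x^n)$. By (3.1), the expression
$$\alpha_n\phi(y,u)+(1-\alpha_n)\phi(y,z^n)-\phi(y,x^{n+1})$$
does not depend on $y$, because its quadratic terms cancel and so do its linear terms. Equating its values at $y=p$ and $y=x^{n+1}$ gives
$$s_{n+1}+\alpha_n\phi(x^{n+1},u)+(1-\alpha_n)\phi(x^{n+1},z^n)=\alpha_n\phi(p,u)+(1-\alpha_n)\phi(p,z^n). \tag{3.2}$$

Fix $\varepsilon>0$. We claim that, for all but finitely many $n$,
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon. \tag{3.3}$$
Suppose that (3.3) fails on an infinite set $N$. For $n\in N$, insert $s_{n+1}>(1-\alpha_n)s_n+\alpha_n\varepsilon$ on the left of (3.2), and $\phi(p,z^n)\le s_n-d_n$, from (2.6), on the right. The terms in $s_n$ cancel, and division by $\alpha_n$ leaves
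$$\phi(x^{n+1},u)+\frac{1-\alpha_n}{\alpha_n}\big(\phi(x^{n+1},z^n)+d_n\big)<\phi(p,u)-\varepsilon. \tag{3.4}$$

Both summands on the left are nonnegative. The first shows, by (1.1), that $\{x^{n+1}\}_{n\in N}$ is bounded, so it has a weak cluster point $q$. The second shows, since $\alpha_n\to0$, that $\phi(x^{n+1},z^n)\to0$ and $d_n\to0$ along $N$. By Proposition 1.1, $\|x^{n+1}-z^n\|\to0$ along $N$, so Lemma 2.4 gives $q\in S$. But (3.4) and weak lower semicontinuity give $\phi(q,u)\le\phi(p,u)-\varepsilon$, whereas $p$ minimizes $\phi(\cdot,u)$ on $S$. This contradiction proves the claim.

If (3.3) holds for all $n\ge m$, then for $n>m$,
$$s_n-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^{n-1}(1-\alpha_k).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_n s_n\le\varepsilon$ for every $\varepsilon>0$. So $\phi(p,x^n)\to0$, and Proposition 1.1 gives $x^n\to p$. □
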